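# The exact competitive ratio of online allocation for piecewise constant mean-approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner spreads $n$ noisy evaluations of a function over the cells of a regular partition, and wants the largest local quadratic error of the resulting histogram to be small. Maillard and Carpentier [2012] compare an online strategy with the oracle allocation through a factor $1+\epsilon\gamma C'\sqrt{\log(1/\delta)}$, where $\gamma$ measures how uneven the oracle allocation is. They leave open whether $\gamma$ can be removed and whether the factor can be brought to one. We determine the best possible factor. On $\alpha$-Hölder classes with $\alpha\le1$ and partitions of minimax order, it converges to $1+\min(1,\Theta)$, where $\Theta$ is a signal-to-noise constant of the class. It is thus at most two, and never one. The factor one is attained for every continuously differentiable function. For $1<\alpha\le2$, the optimal factor exceeds one by exactly the order $(\log n/n)^{(\alpha-1)/(2\alpha+d)}$. A single algorithm achieves all of this without knowing the smoothness. No bound involves $\gamma$, and the upper bounds also hold for the true quadratic error.

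## 1 Setting and previous work

Let $\mathcal X=[0,1]^d$, with Euclidean norm $|\cdot|$. An unknown function $f:\mathcal X\to[0,1]$ may be evaluated $n$ times in noise, and each query may depend on the earlier answers.

**Observed process.** A query at $x$ returns $Y=f(x)+\xi$. Given $x$, the noise $\xi$ is independent of the past, is centered, and has unknown variance $\sigma^2(x)$.

**Partition.** The space is cut into $P=P_n=N^d$ cubes $\mathcal R_p$ of side $h=1/N$. We write $\mu_p$ for the uniform law on $\mathcal R_p$, and $m=n/P$ for the average budget per cell.

**Allocation.** A strategy $\mathcal A$ places $T_p$ queries in $\mathcal R_p$, with $\sum_pT_p=n$. Our algorithms only choose the cell, and then observe a point drawn from $\mu_p$ together with its value. Our lower bounds cover all randomized strategies, including those that choose the points.

**Piecewise constant mean-approximation.** On $\mathcal R_p$, the function is estimated by the empirical mean $\hat m_p$ of all values observed there. The *true loss* is
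$$\mathcal E_n(\mathcal A)=\max_p\ \mathbb E\int(f-\hat m_p)^2\,d\mu_p .$$

**Pseudo-loss.** Let $v_p=\mathbb V_{\mu_p}[f]$, and let $s_p=v_p+\mathbb E_{\mu_p}[\sigma^2]$ be the variance of one observation in cell $p$. The pseudo-loss is the random variable
$$\mathcal L_n(\mathcal A)=\max_p\Big\{v_p+\frac{s_p}{T_p}\Big\}.\tag{1}$$
It equals the true loss when the counts are deterministic and the points are drawn from the $\mu_p$. The oracle loss $\mathcal L_n^*$ is the infimum of (1) over positive real allocations of total $n$. We also write
$$V=\max_pv_p,\qquad \bar s=\frac1P\sum_ps_p,\qquad \theta=\frac{mV}{\bar s}.$$

### Previous work

The problem is due to Maillard and Carpentier [2012]. For $\alpha$-Hölder $f$, Hölder $\sigma^2$ and $P_n=\epsilon^{2+d/(2\alpha)}n^{d/(2\alpha+d)}$, their main theorem states that, with probability $1-\delta$, their algorithm satisfies
$$\mathcal L_n(\mathcal A)\le\big(1+\epsilon\gamma C'\sqrt{\log(1/\delta)}\big)\mathcal L_n^*+o\big(n^{-\frac{2\alpha}{2\alpha+d}}\big).\tag{2}$$
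Here $\gamma=\max_pT_p^*/\min_pT_p^*$ for the oracle allocation $T^*$, and the algorithm needs the Hölder exponent and constant of $f$. We know of no later improvement of (2), and of no lower bound for this problem.

Without the terms $v_p$, (1) is the finite-armed problem of Antos et al. [2010] and Carpentier et al. [2011]. Sharper upper bounds and lower bounds for it are due to Aznag et al. [2023, 2026]. In that problem the ratio to the oracle tends to one. The difficulty here is that $v_p$ is of order $1/m$, which is at the limit of what $m$ samples can detect.

Plug-in sequential designs for regression were studied by Faraway [1990], Cheng et al. [1998], Zhao and Yao [2012] and Panknin et al. [2021], mainly for the integrated error of smooth functions. Our second algorithm shares their plug-in principle, but under (1) a single misjudged cell determines the loss.

We borrow three further ideas. Two-stage sampling goes back to Stein [1945]. We choose bandwidths by the rule of Goldenshluger and Nemirovski [1997], a form of Lepski's method. Disjoint bumps are the usual device for sup-norm lower bounds [Stone, 1982; Korostelev, 1993].

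**Outline.** Section 2 studies the pseudo-loss and the oracle. Section 3 gives the assumptions, the estimators and two algorithms. Section 4 states and discusses the results. Proofs are in the appendices.

## 2 The pseudo-loss and the oracle strategy

### 2.1 The approximation term

For $\alpha\le1$, call $g$ $(L,\alpha)$-Hölder if $|g(x)-g(y)|\le L|x-y|^\alpha$ for all $x,y$. With $X$ uniform on $[0,1]^d$, set
$$\kappa=\kappa_{\alpha,d}=\max\{\mathbb V[g(X)]:\ g\text{ is }(1,\alpha)\text{-Hölder}\}.$$
The maximum exists by the Arzelà–Ascoli theorem. For instance $\kappa_{1,1}=1/12$, since $\mathbb V[g(X)]=\frac12\mathbb E(g(X)-g(X'))^2$ for an independent copy $X'$. By scaling, $V\le\kappa L^2h^{2\alpha}$ whenever $f$ is $(L,\alpha)$-Hölder.

For smoother functions, $v_p$ is governed by a local slope. For a cube $B$ made of $k^d$ cells, with center $x_B$ and uniform law $\mu_B$, define
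$$a_B=\frac{\sqrt{12}}{k^2h}\int(x-x_B)f(x)\,d\mu_B(x)\in\mathbb R^d,\qquad a_p=a_{\mathcal R_p}.$$

**Lemma 1.** *For every $f$ we have $|a_p|^2\le v_p$. Suppose further that $\nabla f$ has modulus of continuity $\omega$, and that $\mathcal R_p$ and cubes $B_1,B_2,\dots$ lie in a set of diameter at most $u$. Then every convex combination $a$ of the $a_{B_i}$ satisfies $\big||a|-\sqrt{v_p}\big|\le\sqrt d\,h\,\omega(u)$.*

### 2.2 Oracle allocation

For arbitrary nonnegative vectors $v$ and $s$, let
$$\Lambda(v,s)=\inf\Big\{\max_p\,(v_p+s_p/T_p):\ T_p>0,\ \sum_pT_p\le n\Big\}.$$
At the true vectors this is $\mathcal L_n^*$.

**Lemma 2.** *We have $\max(V,\bar s/m)\le\Lambda(v,s)\le V+\bar s/m$. If all $s_p$ are positive, the infimum is attained at $T_p=s_p/(\Lambda-v_p)\ge s_p/\Lambda$.*

Averaging the approximation terms over groups of cells cannot increase the oracle loss. This lets an algorithm pool neighboring cells safely even when $f$ is rough.

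**Lemma 3.** *Let all $U_p$ be positive, and group the cells into blocks. For $q$ in a block $D$, put $w_q=U_q/\sum_{q'\in D}U_{q'}$. If $0\le v'_p\le\sum_{q\in D}w_qv_q$ for all $D$ and all $p\in D$, then $\Lambda(v',U)\le\Lambda(v,U)$.*

## 3 Online algorithms for allocation

### 3.1 Assumptions

Throughout, $f$ is measurable with values in $[0,1]$, and
$$\mathbb E[e^{\lambda\xi}\mid x]\le e^{\lambda^2/2}\qquad\text{for all }\lambda\in\mathbb R,\ x\in\mathcal X.$$
These conditions follow from those used for (2). We never assume that $\sigma^2$ is continuous.

Some statements use a class $\mathcal H(\alpha,L)$. For $\alpha\le1$, it consists of the $(L,\alpha)$-Hölder functions $\mathcal X\to[0,1]$. For $1<\alpha\le2$, it consists of the functions $\mathcal X\to[0,1]$ whose gradient is bounded by $L$ and is $(L,\alpha-1)$-Hölder.

### 3.2 Empirical estimation of the two terms of the loss

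From $2t$ fresh samples in cell $p$, and from $t$ fresh samples in each cell of $B$, we form respectively
$$\hat s_p=\frac1{2t}\sum_{i=1}^t(Y_{2i}-Y_{2i-1})^2,\qquad \hat a_B=\frac{\sqrt{12}}{k^2h}\cdot\frac1{tk^d}\sum_{i:X_i\in B}(X_i-x_B)Y_i .$$

**Proposition 1.** *Let $\ell>0$.*

*(a) If $t\ge\ell$, then $|\hat s_p-s_p|\le10\sqrt{\ell/t}$ with probability at least $1-2e^{-\ell}$.*

*(b) Each coordinate of $\hat a_B-a_B$ is centered and sub-Gaussian with variance proxy $6/(tk^{d+2})$. Hence, with probability at least $1-2de^{-\ell}$,*
$$|\hat a_B-a_B|\le r_k(t):=\sqrt{12d\ell/(tk^{d+2})}.$$

### 3.3 The algorithms

Both algorithms end with the routine $\mathrm{Fill}(\hat v,U,F)$. It selects integers $T_p\ge F$ of sum $n$ that minimize $\max_p(\hat v_p+U_p/T_p)$, and completes each cell $p$ to $T_p$ samples. If $U_p\ge s_p$ for all $p$, then for any integers $T'_p\ge F$ of sum at most $n$,
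$$\mathcal L_n(\mathcal A)\le\max_p(v_p-\hat v_p)+\max_p\big(\hat v_p+U_p/T'_p\big).\tag{3}$$
Below, $\bar U$ is the average of the $U_p$. The first algorithm makes no attempt to estimate the $v_p$.

> **Algorithm 1** ($\mathcal A_1$). Input: $n$, the partition, and $\delta\in(0,1)$.
>
> Set $\ell=\log(3P/\delta)$ and $t=\lceil m^{2/3}\ell^{1/3}\rceil$.
>
> 1. Take $2t$ samples per cell, and set $U_p=\hat s_p+10\sqrt{\ell/t}$.
> 2. Run $\mathrm{Fill}(0,U,4t)$.

The second algorithm estimates $\sqrt{v_p}$ twice. One estimate is safe for every $f$. The other has the optimal rate for smooth $f$, and is forced to stay close to the first.

> **Algorithm 2** ($\mathcal A_2$). Input: $n$ and the partition.
>
> Set $\ell=10\log n$, $\eta=1/\ell$, $\tau=\eta/\sqrt m$, $t_1=\lceil\eta m\rceil$ and $k_0=\lceil\ell^{7/d}\rceil$. Group the cells into rectangular blocks $D$ whose sides have between $k_0$ and $2k_0$ cells. For each $p$ and $k\le N$, fix a cube $B_{p,k}\supset\mathcal R_p$ of $k^d$ cells.
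>
> 1. Take $2t_1$ samples per cell. Set $U_p=\max(\hat s_p+10\sqrt{\ell/t_1},\ \eta^2)$, and define $w_q$ as in Lemma 3.
> 2. Take $t_1$ new samples per cell. From them compute $b_p=\big|\sum_{q\in D}w_q\hat a_q\big|$ for $p\in D$.
> 3. Set $\hat\Lambda=\max_pb_p^2+\bar U/m$ and $t_2=\lceil\min_pU_p/(4\hat\Lambda)\rceil$.
> 4. Take $t_2$ new samples per cell. From them form the intervals $I_{p,k}$ with center $|\hat a_{B_{p,k}}|$ and radius $2r_k(t_2)$. Let $\tilde u_p$ be the midpoint of the last nonempty set among $I_{p,1}\cap\dots\cap I_{p,k}$, $k\le N$.
> 5. Let $\hat u_p$ be the projection of $\tilde u_p$ onto $[b_p-2\tau,b_p+2\tau]$, and set $\hat v_p=\hat u_p^2$.
> 6. Run $\mathrm{Fill}(\hat v,U,F)$ with $F=2(3t_1+t_2)$.

We always have $t_2\le m/4+1$. So Algorithm 2 is well defined for large $n$ when $P$ and $m$ both grow polynomially.

In both algorithms, the last step at least doubles every count. This turns a pseudo-loss bound into a true-loss bound with no multiplicative cost.

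**Lemma 4.** *For either algorithm, if $\mathbb P(\mathcal L_n(\mathcal A)>\lambda)\le\delta<1$ for a deterministic $\lambda$, then $\mathcal E_n(\mathcal A)\le\lambda+9\sqrt\delta$.*

## 4 Performance of the allocation strategies and discussion

Fix $L>0$ and $0<\sigma_0\le1$. The *minimax competitive ratio* is
$$\mathcal C_n=\inf_{\mathcal A}\ \sup\ \frac{\mathbb E\,\mathcal L_n(\mathcal A)}{\mathcal L_n^*}.$$
The supremum runs over $f\in\mathcal H(\alpha,L)$ and over the noises of Section 3.1 with $\sigma^2(\cdot)\ge\sigma_0^2$. Let $\Delta_n=(\log n/n)^{(\alpha-1)/(2\alpha+d)}$.

**Theorem 1 (Main result).**

*(i) If $0<\alpha\le1$ and $P_n\sim c\,n^{d/(2\alpha+d)}$ with $c>0$, then*
$$\lim_{n\to\infty}\mathcal C_n=1+\min(1,\Theta),\qquad\text{where}\quad\Theta=\frac{\kappa_{\alpha,d}\,L^2}{\sigma_0^2\,c^{1+2\alpha/d}}.$$

*(ii) If $1<\alpha\le2$ and $P_n\asymp n^{d/(d+2)}$, then $\mathcal C_n-1\asymp\Delta_n$.*

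*Algorithm 2 attains the limit in (i) and the order in (ii), without knowing $\alpha$, $L$ or $\sigma_0$.*

In each case, $P_n$ has the order that balances the two terms of (1). Theorem 1 follows from the next three results. The first two bound the loss for each individual function.

**Theorem 2 (Algorithm 1).** *Let $\rho=(\log(3P/\delta)/m)^{1/3}$ and assume $\rho\le1/10$. For every $f$, with probability at least $1-\delta$,*
$$\mathcal L_n(\mathcal A_1)\le\mathcal L_n^*+\min\Big(V,\frac{\bar s}m\Big)+\frac{50\rho}m .$$
*When $\bar s>0$, the middle term is at most $\min(\theta,1/\theta)\,\mathcal L_n^*$. The true loss obeys the same bound with $9\sqrt\delta$ added.*

For Algorithm 2, let $\Omega$ be the part of the approximation error that neighboring slopes do not explain:
$$\Omega=\max_D\ \max\big\{v_p-|a|^2:\ p\in D,\ a\in\mathrm{conv}\{a_q:q\in D\}\big\}\ \le V .$$

**Theorem 3 (Algorithm 2).** *Let $n^\zeta\le P\le n^{1-\zeta}$ for some $\zeta>0$. Each bound below holds with probability at least $1-n^{-6}$. Each also holds for $\mathcal E_n(\mathcal A_2)$ in place of $\mathcal L_n(\mathcal A_2)$.*

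*(a) There is an absolute constant $C$ such that, for $n\ge n_0(d,\zeta)$ and every $f$,*
$$\mathcal L_n(\mathcal A_2)\le\Big(1+\frac C{\log n}\Big)\mathcal L_n^*+\Omega+\frac C{m\log n}.$$

*(b) For every fixed $f\in C^1(\mathcal X)$ and fixed noise with $\int\sigma^2>0$, we have $\mathcal L_n(\mathcal A_2)\le(1+o(1))\mathcal L_n^*$.*

*(c) In the setting of Theorem 1(ii), we have $\mathcal L_n(\mathcal A_2)\le(1+O(\Delta_n))\mathcal L_n^*$, uniformly over the class.*

For the lower bounds, the answer at $x$ has density $Q_{f(x)}$. Here $(Q_u)_{|u-1/2|\le u_0}$, with $0<u_0\le1/2$, is a family of positive densities for a common measure. We require that $Q_u$ has mean $u$ and variance $\sigma_0^2$, and that for some $\chi<\infty$,
$$\int Q_uQ_{u'}/Q_{u''}\le\exp\big(\chi\,|u-u''|\,|u'-u''|\big).\tag{4}$$
Gaussian noise qualifies, with $\chi=\sigma_0^{-2}$. Appendix E.1 gives a family on $[0,1]$ that also meets every noise assumption made for (2).

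**Theorem 4 (Lower bounds).** *Fix such a family and any sequence of strategies $\mathcal A$.*

*(a) In the setting of Theorem 1(i), let $0<\theta_0\le\Theta$ and $\varepsilon>0$. There are $f_n\in\mathcal H(\alpha,L)$ with $mV\to\theta_0\sigma_0^2$ such that, with probability tending to one,*
$$\mathcal L_n^*\le\big(\max(1,\theta_0)+\varepsilon\big)\frac{\sigma_0^2}m\qquad\text{and}\qquad\mathcal L_n(\mathcal A)\ge(1+\theta_0-\varepsilon)\frac{\sigma_0^2}m .$$
*Along a subsequence of budgets, the same holds for one fixed $f\in\mathcal H(\alpha,L)$.*

*(b) In the setting of Theorem 1(ii), there are $f_n\in\mathcal H(\alpha,L)$ such that $\mathcal L_n(\mathcal A)\ge(1+c'\Delta_n)\mathcal L_n^*$ with probability tending to one. The constant $c'>0$ does not depend on $\mathcal A$.*

**Comparison with the earlier bound.** The proof of (2) first bounds the excess loss by a multiple of $\epsilon\gamma\sqrt{\log(nP/\delta)}\,n^{-2\alpha/(2\alpha+d)}$. On the same partition, for fixed or polynomially small $\delta$, Theorem 2 gives
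$$\mathcal L_n(\mathcal A_1)-\mathcal L_n^*\le\Big(\int\sigma^2+o(1)\Big)\,\epsilon^{2+\frac d{2\alpha}}\;n^{-\frac{2\alpha}{2\alpha+d}}.$$
The factor $\gamma$ and the logarithm are gone, and the power of $\epsilon$ is higher. This upper bound is elementary, and uniform allocation already gives it with $\sup\sigma^2$ in place of $\int\sigma^2$. What Theorem 4(a) adds is that no strategy improves the factor $1+\min(\theta,1/\theta)$ of Theorem 2, at any value of $\theta$.

To pass from its additive bound to (2), that proof treats $\mathcal L_n^*$ as being of order $n^{-2\alpha/(2\alpha+d)}$. Under the corresponding condition $\mathcal L_n^*\ge c_0n^{-2\alpha/(2\alpha+d)}$, our factor is $1+\epsilon^{2+d/(2\alpha)}/c_0+o(1)$.

Some such condition is needed. For small $\epsilon$ we have $\Theta\ge1/2$, so Theorem 4(a) applies with $\theta_0=1/2$ and $\varepsilon=1/10$. Lemma 2 then gives $\gamma\le2+o(1)$, while the ratio to the oracle is at least $14/11$. Hence (2) cannot hold on the whole class with a constant $C'$ independent of $f$ and $\epsilon$.

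**When the constant one is possible.** Algorithm 2 matches the oracle to first order for every $C^1$ function, even if the noise vanishes on part of the space. No strategy does so for every Lipschitz function on a partition of minimax order. The obstruction is a sparse set of cells on which $f$ varies. The oracle oversamples them at negligible cost, while the learner misses at least one of them.

**Limitations.** The partition is an input, and we do not select $P_n$ from the data. The lower bounds concern the pseudo-loss, which is the criterion in (2); the optimal ratio for the true loss could be smaller. Algorithm 2 is tuned for a short proof, and its threshold $n_0$ is large.

**Conclusion and future work.** The distortion factor is unnecessary, and the best leading constant is the one in Theorem 1. The exact order of $\mathcal C_n-1$ for $\alpha>2$, or for noise that may vanish, is left open.

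## A Preliminary results

**Proof of Lemma 1.** The functions $\sqrt{12}\,(x-x_B)_j/(kh)$, $j\le d$, are centered and orthonormal in $L^2(\mu_B)$. Bessel's inequality gives $k^2|a_B|^2\le\mathbb V_{\mu_B}[f]$. The case $k=1$ is the first claim.

Now fix $y\in\mathcal R_p$ and let $g=f-\langle\nabla f(y),\cdot\rangle$. On each cube $B$ under consideration, $g$ is $\omega(u)$-Lipschitz, so $\mathbb V_{\mu_B}[g]\le\omega(u)^2d(kh)^2/12$. Apply Bessel's inequality to $g$ on $B_i$, and the triangle inequality for standard deviations on $\mathcal R_p$. This gives
$$\Big|a_{B_i}-\frac{h\nabla f(y)}{\sqrt{12}}\Big|\le\sqrt{\tfrac d{12}}\,h\,\omega(u),\qquad\Big|\sqrt{v_p}-\frac{h|\nabla f(y)|}{\sqrt{12}}\Big|\le\sqrt{\tfrac d{12}}\,h\,\omega(u).\tag{5}$$
The first inequality passes to convex combinations, and the second claim follows. □

## B Oracles

**Proof of Lemma 2.** The lower bound uses $\max_ps_p/T_p\ge\sum_ps_p/\sum_pT_p$. For the upper bound, take $T_p$ proportional to $s_p+z$ and let $z\downarrow0$.

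If all $s_p$ are positive, the map $\lambda\mapsto\sum_ps_p/(\lambda-v_p)$ decreases continuously from $\infty$ to $0$ on $(V,\infty)$. A level $\lambda$ is achievable exactly when this sum is at most $n$. This gives the minimizer. □

**Proof of Lemma 3.** Given an allocation $T$, let $T'_p=w_p\sum_{q\in D}T_q$ for $p\in D$. The total is unchanged. By Cauchy–Schwarz,
$$\frac{U_p}{T'_p}=\frac{\sum_{q\in D}U_q}{\sum_{q\in D}T_q}\le\sum_{q\in D}w_q\frac{U_q}{T_q}.$$
So $v'_p+U_p/T'_p$ is at most a weighted average of the numbers $v_q+U_q/T_q$. □

## C Confidence bounds and the true loss

**Proof of Proposition 1.** (a) By Hoeffding's lemma applied to $f(X)$, a centered observation in a cell has variance proxy $1/4+1=5/4$. So does $Z=(Y_2-Y_1)/\sqrt2$, and $\mathbb EZ^2=s_p$. Integrating the tail bound gives
$$\mathbb EZ^{2j}\le2\,j!\,(5/2)^j=\frac{j!}2\cdot25\cdot(5/2)^{j-2}.$$

We use Bernstein's inequality [Boucheron et al., 2013, Theorem 2.10] in the following form. Suppose $t$ i.i.d. variables satisfy $\mathbb E|W|^j\le\frac{j!}2ab^{j-2}$ for all $j\ge2$. Then their average is within $\sqrt{2a\ell/t}+b\ell/t$ of its mean with probability at least $1-2e^{-\ell}$. For $W=Z^2$ and $t\ge\ell$, this deviation is at most $10\sqrt{\ell/t}$.

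(b) The estimator is unbiased, since all cells of $B$ receive the same number of samples. In a summand $(X-x_B)_jY$, the part $(X-x_B)_jf(X)$ lies in an interval of length $kh$. Given $X$, the remaining part has proxy $(kh)^2/4$. So each centered summand has proxy $(kh)^2/2$. Independence gives the stated proxy, and a union bound over coordinates concludes. □

**Proof of Lemma 4.** Both algorithms have three stages. They take a deterministic number $n_1$ of samples per cell. They then complete each cell to $n_2\ge n_1$ samples, where $n_2$ depends on the first stage. Finally they complete cell $p$ to $T_p\ge2n_2$ samples, where $T_p$ depends on the first two stages. For $\mathcal A_1$, $n_1=n_2=2t$. For $\mathcal A_2$, $n_1=3t_1$ and $n_2=3t_1+t_2$. Let $\mathcal F_1\subset\mathcal F_2$ be the $\sigma$-fields after the first two stages.

Fix a cell with $s_p>0$, as the other cells have zero error. Let $S_i$ be the sum of its first $i$ centered observations. Its error is $v_p+\mathbb E(S_{T_p}/T_p)^2$. Define
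$$G_i(x)=\frac{S_i^2+(x-i)s_p}{x^2},\qquad x_j=\max\Big(\frac{s_p}{\lambda-v_p},\,2n_j\Big)\quad(j=1,2).$$
The function $G_i$ is nonnegative and nonincreasing on $[2i,\infty)$. Moreover $\mathbb E[(S_{T_p}/T_p)^2\mid\mathcal F_2]=G_{n_2}(T_p)$.

The event $\{\mathcal L_n\le\lambda\}$ belongs to $\mathcal F_2$ and forces $T_p\ge x_2$. Since $x_2$ is $\mathcal F_1$-measurable and $x_1\le x_2$ is deterministic,
$$\mathbb E\big[(S_{T_p}/T_p)^2\mathbf 1_{\mathcal L_n\le\lambda}\big]\le\mathbb EG_{n_2}(x_2)=\mathbb EG_{n_1}(x_2)\le\mathbb EG_{n_1}(x_1)=\frac{s_p}{x_1}\le\lambda-v_p .$$

On the complement, use Cauchy–Schwarz and Doob's $L^4$ inequality for the reverse martingale $S_i/i$. As $\mathbb ES_1^4\le25$, the contribution is at most $5(4/3)^2\sqrt\delta\le9\sqrt\delta$. □

## D Performance analysis

All statements about the true loss follow from Lemma 4, so we only treat the pseudo-loss.

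### D.1 Proof of Theorem 2

Since $\ell\ge1$ and $\rho\le1/10$, we have $\rho m=\ell/\rho^2\ge100\ell$. Hence $t\ge\ell$ and $4t\le4.04\rho m<m$. By Proposition 1(a), with probability at least $1-\delta$ we have $s_p\le U_p\le s_p+20\rho$ for all $p$.

Apply (3) with $T'_p=4t+\lfloor(m-4t)U_p/\bar U\rfloor$. Using $\bar s\le5/4$,
$$\mathcal L_n(\mathcal A_1)\le V+\frac{\bar s+20\rho}{m(1-4.04\rho)}\le V+\frac{\bar s+50\rho}m .$$
Write $V+\bar s/m$ as the maximum plus the minimum of its two terms. Lemma 2 bounds the maximum by $\mathcal L_n^*$, and the minimum is $\min(\theta,1/\theta)$ times the maximum. □

### D.2 Proof of Theorem 3

Throughout, $n$ is large. For $p\in D$, write $\bar b_p=|\sum_{q\in D}w_qa_q|$.

**Step 1. The good event.** Outside an event of probability $2Pe^{-\ell}$, Proposition 1(a) gives, for all $p$,
$$s_p\le U_p\le\max(s_p+20\ell/\sqrt m,\ \eta^2)\le s_p+\eta^2\le2.\tag{6}$$
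Each block then satisfies $\sum_{q\in D}w_q^2\le\max_{q\in D}w_q\le2/(\eta^2k_0^d)$.

Condition on the samples of line 1. Each coordinate of $\sum_{q\in D}w_q(\hat a_q-a_q)$ has proxy at most $12/(\eta^3k_0^dm)\le12/(\ell^4m)$. So this vector has norm at most $\sqrt{24d/(\ell^3m)}\le\tau$, except with probability $2de^{-\ell}$.

Next apply Proposition 1(b) to the samples of line 4, conditionally on the past. Outside an event of total probability at most $6dn^2e^{-\ell}\le n^{-6}$, we have (6) and
$$|b_p-\bar b_p|\le\tau,\qquad|\hat a_{B_{p,k}}-a_{B_{p,k}}|\le r_k(t_2)\qquad\text{for all }p,k.\tag{7}$$
We work on this event from now on.

**Step 2. The estimated problem is no harder than the true one.** By convexity and Lemma 1, $\bar b_p^2\le\sum_{q\in D}w_qv_q\le V$. Both $b_p$ and $\hat u_p$ are within $3\tau$ of $\bar b_p$. Therefore
$$\max\big(|b_p^2-\bar b_p^2|,\ |\hat v_p-\bar b_p^2|\big)\le6\tau\sqrt V+9\tau^2\le E:=4\eta\,(\mathcal L_n^*+1/m).$$

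Replacing an allocation $T$ by $(1-\eta)T+\eta m$ and using (6) gives $\Lambda(v,U)\le\mathcal L_n^*/(1-\eta)+\eta/m$. By Lemma 3,
$$\lambda:=\Lambda(b^2,U)\le\Lambda(\bar b^2,U)+E\le\frac{\mathcal L_n^*}{1-\eta}+\frac\eta m+E .$$

**Step 3. Proof of (a).** Let $T^\circ$ attain $\Lambda(b^2,U)$. Lemma 2 gives $\lambda\le\hat\Lambda$, and hence $T_p^\circ\ge U_p/\hat\Lambda\ge4(t_2-1)$. Set
$$T'_p=\lceil(1-7\eta)T^\circ_p\rceil+6t_1+2 .$$
Then $T'_p\ge F$, because $7\eta\le1/2$. Also $\sum_pT'_p\le(1-\eta)n+9P\le n$.

By the definition of $\Omega$, we have $v_p-\hat v_p\le\Omega+E$. So (3) yields
$$\mathcal L_n(\mathcal A_2)\le\Omega+3E+\frac\lambda{1-7\eta}.$$
Together with Step 2, this proves (a).

**Step 4. Proof of (b).** The blocks have diameter at most $u_n=2\sqrt d\,k_0h$, which tends to zero. By Lemma 1, $\Omega\le2\sqrt{dV}\,h\,\omega(u_n)$.

If $f$ is constant, then $\Omega=0$. Otherwise, (5) at a point where $\nabla f\ne0$ gives $h=O(\sqrt V)$, so $\Omega=o(V)$. Since $\mathcal L_n^*\ge\max(V,\int\sigma^2/m)$, claim (b) follows from (a).

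**Step 5. In case (c), the oracle allocation is feasible.** Here $mh^2\asymp1$, $V=O(1/m)$, $s_p\ge\sigma_0^2$ and $\mathcal L_n^*\asymp1/m$. All estimates below are uniform over the class.

By (6), $U_p=(1+O(\ell/\sqrt m))s_p$. Lemma 1 gives $|\bar b_p-\sqrt{v_p}|\le\sqrt d\,hLu_n^{\alpha-1}\le\tau$. Hence
$$|b_p-\sqrt{v_p}|\le2\tau .\tag{8}$$
It follows that $\hat\Lambda=(1+o(1))(V+\bar s/m)$, that $t_2\asymp m$, and that $F=(2+o(1))t_2$. By Lemma 2,
$$T_p^*\ge\frac{s_p}{V+\bar s/m}\ge(4-o(1))\,t_2 .$$
We may therefore use $T'_p=\lfloor T_p^*\rfloor$ in (3), which gives
$$\mathcal L_n(\mathcal A_2)\le\big(1+O(\ell/\sqrt m)\big)\mathcal L_n^*+2\max_p|\hat v_p-v_p| .\tag{9}$$
Here $\ell/\sqrt m\asymp n^{-1/(d+2)}\log n=o(\Delta_n)$, because $\frac{\alpha-1}{2\alpha+d}\le\frac1{d+4}$.

**Step 6. Proof of (c).** By Lemma 1 and $t_2\asymp nh^d$,
$$\big||a_{B_{p,k}}|-\sqrt{v_p}\big|\le Ld^{\alpha/2}h(kh)^{\alpha-1},\qquad r_k(t_2)\asymp h\sqrt{\frac{\ell}{n(kh)^{d+2}}}.$$
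Let $k^*$ be the largest $k\le N$ for which the first bound is at most $r_k(t_2)$. Since $h\ll(\ell/n)^{1/(2\alpha+d)}\ll1$, we have $k^*h\asymp(\ell/n)^{1/(2\alpha+d)}$ and $r_{k^*}(t_2)\asymp h\Delta_n$.

By (7), every $I_{p,k}$ with $k\le k^*$ contains $\sqrt{v_p}$. Thus $\tilde u_p\in I_{p,k^*}$, and $|\tilde u_p-\sqrt{v_p}|\le4r_{k^*}(t_2)$. By (8), the projection in line 5 does not increase this error. So $|\hat v_p-v_p|=O(h^2\Delta_n)=O(\Delta_n\mathcal L_n^*)$, and (9) concludes. □

## E Lower bounds

### E.1 A bounded noise family

Let $Q_u$ be the polynomial of degree at most three on $[0,1]$ whose moments of orders $0$ to $3$ are those of the uniform law on $[u-\frac12,u+\frac12]$. Its coefficients are polynomials in $u$, and $Q_{1/2}=1$. For $u$ near $1/2$, it is thus a density bounded below by $1/2$, Lipschitz in $u$, with mean $u$ and variance $\sigma_0^2=1/12$. Condition (4) follows from
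$$\int Q_uQ_{u'}/Q_{u''}=1+\int(Q_u-Q_{u''})(Q_{u'}-Q_{u''})/Q_{u''}.$$

For small $u_0$, the noise also satisfies $\log\mathbb Ee^{\lambda\xi}\le\lambda^2\sigma_0^2/2$ for all $\lambda$. There are three ranges.

- Near $\lambda=0$, it holds uniformly in $u$, since the third cumulant vanishes and the fourth is close to $-1/120$.
- For $|\lambda|\ge24$, it follows from $|\xi|\le1$.
- On the remaining compact range, it follows by continuity from the strict inequality at $u=1/2$.

The further condition of Maillard and Carpentier on $\mathbb Ee^{\lambda\xi+t\xi^2}$ then follows by writing $e^{t\xi^2}=\mathbb E_Ze^{\sqrt{2t}Z\xi}$ with $Z$ standard normal.

### E.2 A strategy cannot guess wrong everywhere

**Lemma 5.** *Let $S_1,\dots,S_J$ be disjoint regions. Let $f_\iota$, $\iota\in\{1,\dots,M\}^J$, be functions that depend only on $\iota_j$ on $S_j$ and do not depend on $\iota$ elsewhere. Assume $\|f_\iota-f_{\iota'}\|_\infty\le A$ for all $\iota,\iota'$.*

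*Draw $\iota$ uniformly, run any strategy, and let $N_j$ count its queries in $S_j$. Let a set $G\subset\{j:N_j\le N_0\}$ and guesses $\hat\iota_j$ be computed from the data. Then, for every $\beta>0$,*
$$\mathbb P\big(|G|\ge\beta J\ \text{ and }\ \hat\iota_j\ne\iota_j\text{ for all }j\in G\big)\le\frac{M^2e^{\chi A^2N_0}}{\beta^2J}.$$

**Proof.** Condition on the internal randomness of the strategy. Let $Z_j(i)$ be the product of the densities of the answers obtained in $S_j$, computed as if $\iota_j=i$. The likelihood is proportional to $\prod_jZ_j(\iota_j)$. So, given the data, the $\iota_j$ are independent, with laws $\pi_j(i)=Z_j(i)/\sum_{i'}Z_j(i')$.

By (4), the running value of $e^{-\chi A^2N_j}Z_j(i')/Z_j(i)$ is a supermartingale under every $f_\iota$. Hence $\mathbb E[\mathbf 1_{N_j\le N_0}Z_j(i')/Z_j(i)]\le e^{\chi A^2N_0}$. Summing over $i$, $i'$ and $j$ shows that $W=\sum_{j\in G}1/\pi_j(\hat\iota_j)$ satisfies $\mathbb EW\le JM^2e^{\chi A^2N_0}$.

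Given data with $|G|\ge\beta J$, all guesses in $G$ are wrong with probability
$$\prod_{j\in G}\big(1-\pi_j(\hat\iota_j)\big)\le\frac1{\sum_{j\in G}\pi_j(\hat\iota_j)}\le\frac W{|G|^2}\le\frac W{\beta^2J^2}.$$
The first step uses $e^{-x}\le1/x$, and the second is Cauchy–Schwarz. Taking expectations concludes. □

### E.3 Proof of Theorem 4(a)

Let $L_0=L\sqrt{\theta_0/\Theta}\le L$ and $V_n=\kappa L_0^2h^{2\alpha}$, so that $mV_n\to\theta_0\sigma_0^2$. Fix a small $z\in(0,1)$. Call a function *admissible* if it is $(L_0,\alpha)$-Hölder, takes values in $[\frac12,\frac12+u_0]$, and equals $\frac12$ outside a finite union $K$ of closed cubes with volume $|K|<z$.

Let $f_0$ be admissible and independent of $n$, for instance $f_0\equiv\frac12$.

**Step 1. The bumps.** Let $g$ attain $\kappa$, with $\min g=0$. For $x\in\mathbb R^d$ put
$$\psi(x)=\max\Big(0,\ \sup_{y\in[0,1]^d}\{g(y)-|x-y|^\alpha\}\Big).$$
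This function is $(1,\alpha)$-Hölder and equals $g$ on $[0,1]^d$. It is at most $d^{\alpha/2}$, and it vanishes outside $(-d,d+1)^d$. Let $\psi_p(x)=L_0h^\alpha\psi((x-o_p)/h)$, where $o_p$ is the lowest corner of $\mathcal R_p$.

Fix an integer $R>2d$ with $((2d+1)/R)^d<z-|K|$ and $(1-2d/R)^d\ge1-z$. Pack the grid with $\lfloor N/R\rfloor^d$ disjoint cubes of $R^d$ cells, and let $S_1,\dots,S_J$ be those that miss $K$. For large $n$, $JR^d\ge(1-z)P$.

Removing $d$ layers of cells from each face of $S_j$ leaves $M=(R-2d)^d$ *inner* cells. Let $\iota_j$ range over them, and set $f_\iota=f_0+\sum_j\psi_{\iota_j}$. This is the pointwise maximum of $f_0$ and the functions $\frac12+\psi_{\iota_j}$, so it is admissible for large $n$. All cells have $v_p\le V_n$, with equality on each cell $\iota_j$.

**Step 2. The oracle.** For large $n$, $f_\iota$ is nonconstant on at most $zP$ cells. Give $m/\sqrt z$ samples to each of these, and $(1-\sqrt z)m$ to each other cell. Then
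$$\frac{m\mathcal L_n^*}{\sigma_0^2}\le\max\Big(\theta_0+\sqrt z+o(1),\ \frac1{1-\sqrt z}\Big).$$

**Step 3. The learner.** Let $N_0=mR^d/(1-z)^2$ and $G=\{j:N_j\le N_0\}$. Since $n\le(1-z)JN_0$, we have $|G|\ge zJ$.

Let $\hat\iota_j$ be the least sampled inner cell of $S_j$. For $j\in G$, it has at most $N_0/M\le m/(1-z)^3$ samples. So a single correct guess in $G$ implies
$$\mathcal L_n(\mathcal A)\ge V_n+(1-z)^3\sigma_0^2/m .$$

Apply Lemma 5 with $A=L_0d^{\alpha/2}h^\alpha$. The product $A^2N_0$ stays bounded, $M$ is fixed, and $J\to\infty$. So the displayed bound fails with probability $o(1)$ on average over $\iota$, and therefore for some $\iota$. Taking $z$ small proves the first assertion, even with $\varepsilon/2$ in place of $\varepsilon$.

**Step 4. One fixed function.** Start from $f^{(0)}\equiv\frac12$. Apply Steps 1–3 to $f_0=f^{(k-1)}$, at a budget $n^{(k)}$ so large that the failure probability is at most $1/k$. This gives an admissible $f^{(k)}$, and $\|f^{(k)}-f^{(k-1)}\|_\infty$ is as small as we wish if $n^{(k)}$ is large.

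At a fixed budget, $V$, $\mathcal L_n^*$ and the pseudo-loss of each of the finitely many allocations are continuous in $f$ for the sup norm. By (4), so is the law of the data in total variation. Let $n^{(k)}$ grow fast enough. Then $f^{(k)}$ converges uniformly to some $f\in\mathcal H(\alpha,L)$, and passing from $f^{(k)}$ to $f$ changes $mV$, the rescaled losses and the probabilities at budget $n^{(k)}$ by at most $1/k$. This $f$ has the required properties. □

### E.4 Proof of Theorem 4(b)

**Step 1. The bumps.** Let $g_0=\min(L,u_0)/2$ and $f_0(x)=\frac12+g_0(x_1-\frac12)$. Take a nonzero smooth $\phi$ with compact support in $(-\frac12,\frac12)^d$, even in its first coordinate. Scale it so that $|\phi|\le1$ and $\nabla\phi$ is $(L/2,\alpha-1)$-Hölder. For a small $c_1>0$, put
$$R=\big\lceil c_1(\log n/n)^{1/(2\alpha+d)}/h\big\rceil,\qquad H=Rh,\qquad\Delta=H^{\alpha-1}\asymp\Delta_n .$$
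Then $R\to\infty$ and $H\to0$.

Pack the grid with $J=\lfloor N/R\rfloor^d\sim P/R^d$ disjoint cubes $S_j$ of $R^d$ cells, and let $\phi_j(x)=H^\alpha\phi((x-x_{S_j})/H)$. For large $n$ and all signs $\iota_j=\pm1$, the function $f_\iota=f_0+\sum_j\iota_j\phi_j$ belongs to $\mathcal H(\alpha,L)$ and stays within $u_0$ of $\frac12$.

Let $v_0=g_0^2h^2/12$. For a cell $p$ of $S_j$ with center $x_p$, Taylor's formula gives
$$y_p:=\frac{2m}{\sigma_0^2}\,\mathrm{Cov}_{\mu_p}(f_0,\phi_j)=\frac{g_0mh^2}{6\sigma_0^2}\big(\partial_1\phi_j(x_p)+O(\Delta/R)\big),$$
and
$$v_p=v_0+\iota_jy_p\frac{\sigma_0^2}m+\mathbb V_{\mu_p}[\phi_j],\qquad0\le\mathbb V_{\mu_p}[\phi_j]=O(\Delta^2/m).$$
Outside the $S_j$, we have $v_p=v_0$ and we set $y_p=0$.

Recall that $mh^2\asymp1$. Thus $|y_p|\le C_2\Delta$ for some constant $C_2$. By a Riemann sum, the average of $|y_p|$ over each $S_j$ is at least $3c_2\Delta$, for some constant $0<c_2\le C_2$. By reflection in the first coordinate, the $y_p$ sum to zero over each $S_j$.

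**Step 2. The oracle.** Let $\lambda_0=v_0+\sigma_0^2/m\asymp1/m$. The allocation $T_p=m(1+\iota_jy_p)$ has total $n$ and cancels the terms that are linear in $y_p$. Therefore
$$\mathcal L_n^*\le\lambda_0+O\big((\Delta^2+h^2)/m\big)=\lambda_0+o(\Delta/m).$$

**Step 3. The learner.** It remains to show that, with probability tending to one,
$$\mathcal L_n(\mathcal A)\ge\lambda_0+2c_2\Delta\,\sigma_0^2/m .\tag{10}$$
If some cell has $T_p\le(1-3C_2\Delta)m$, that cell alone gives (10).

Otherwise, the numbers $T_p-(1-3C_2\Delta)m$ are positive and sum to $3C_2\Delta n$. Let $N_0=(1+c_2\Delta)mR^d$. At most $\frac{3C_2}{3C_2+c_2}P/R^d$ regions have $N_j>N_0$. So $G=\{j:N_j\le N_0\}$ satisfies $|G|\ge\beta J$ for a constant $\beta>0$.

For $j\in G$, Jensen's inequality shows that the average over $S_j$ of
$$v_0+|y_p|\,\sigma_0^2/m+\sigma_0^2/T_p$$
is at least the right side of (10). Pick a cell of $S_j$ that reaches this average, and let $\hat\iota_j$ be the sign of its $y_p$, with $+1$ if $y_p=0$. One correct guess in $G$ then implies (10).

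Apply Lemma 5 with $M=2$ and $A=2H^\alpha$. We have
$$\chi A^2N_0\le8\chi nH^{2\alpha+d}=\big(8\chi c_1^{2\alpha+d}+o(1)\big)\log n,\qquad J=n^{d/(2\alpha+d)-o(1)}.$$
For small $c_1$, (10) thus fails with probability $o(1)$ on average over $\iota$, and hence for some $\iota$. □

## F Proof of Theorem 1

We always have $\mathcal L_n(\mathcal A_2)\le2$ and $\mathcal L_n^*\ge\sigma_0^2/m$. So the exceptional event of Theorem 3 adds only $O(n^{-5})$ to the expected ratio.

For (i), Section 2.1 gives $\theta\le\Theta+o(1)$ uniformly over the class. By Lemma 2, $\Omega\le V\le\min(1,\theta)\mathcal L_n^*$. Theorem 3(a) then gives $\limsup\mathcal C_n\le1+\min(1,\Theta)$. For the reverse inequality, apply Theorem 4(a) with Gaussian noise and $\theta_0=\min(1,\Theta)$, and let $\varepsilon\to0$.

For (ii), combine Theorem 3(c) with Theorem 4(b) for Gaussian noise. □
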